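# What an Unlabeled Covariate Is Worth in Nonparametric Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much unlabeled covariates can add to the minimax power of a two-sample test against Sobolev alternatives near the uniform density. For every covariate, one unlabeled observation is asymptotically worth at most $\mathcal I/\log D$ labeled ones, where $\mathcal I$ is the mutual information between response and covariate and $D$ is the effective dimension of the alternative. This bound is attained, including its constant. We then find the exact asymptotic minimax power for arbitrary covariates and proportional sample sizes. For a fixed joint law, unlabeled data help if and only if the conditional law of the response given the covariate has atoms. The gain lies between two explicit functions of the return probabilities of a Gibbs sampler, and both are attained. Without atoms, no test improves on the best supervised test, even by a constant factor. With atoms, the semi-supervised kernel test of Lee, Shekhar and Kim gains a strictly smaller factor than the optimal test.

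## 1 INTRODUCTION

Responses are often expensive to measure while covariates are cheap. For estimating a mean, the value of the cheap data is well understood. With $n$ labeled and $m$ unlabeled observations, the variance falls by the factor $1-R^2m/(n+m)$, where $R^2$ is the fraction of variance that the covariate explains. Every predictive covariate therefore helps.

Lee, Shekhar and Kim (2026) bring this idea to two-sample testing. Their xssMMD test applies the variance reduction to an estimated kernel witness function. For $m\asymp n$, they compare its power with that of the supervised xMMD test of Shekhar et al. (2022) (their Theorem 3.4). They also show that it keeps the supervised separation rate $n^{-2\beta/(4\beta+d)}$ over Sobolev balls (their Corollary D.3).

These results leave open whether any gain survives at that separation, and how much the best test can gain. When $m\asymp n$, even labeling everything would leave the rate unchanged, so an answer requires exact constants. We obtain them without assumptions on the covariates.

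### 1.1 Contributions

**An exchange rate.** An unlabeled observation is worth at most a smoothed collision probability, which is in turn at most $(1+o(1))\mathcal I/\log D$ (Theorem 2.1). Both inequalities are sharp (Corollary 3.3).

**The power envelope.** We compute the asymptotic minimax power for arbitrary covariates (Theorem 3.2). The optimal test uses a working model for them, but keeps its level if that model is wrong.

**A criterion for fixed laws.** Unlabeled data help exactly when two conditionally independent draws of the response coincide with positive probability. We give sharp bounds on the gain (Theorem 3.4) and compare them with xssMMD (Proposition 3.5).

### 1.2 Related Work

**Semi-Supervised Inference.** The variance reduction above goes back to the missing-data literature (Robins et al., 1994). Zhang et al. (2019) treat means and Kim et al. (2025) treat U-statistics. Recent procedures include tests by betting on predictions (Tenzer et al., 2026) and an MMD for noisy proxies with an audit sample (Farahi and Vashistha, 2026). We know of no earlier sharp minimax constant for nonparametric testing with unlabeled covariates.

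**Sharp Minimax Testing.** Ermakov (1990) expressed the minimax power over an ellipsoid through a quadratic extremal problem. Later treatments include Ingster and Suslina (2003), Ingster et al. (2012), and Comminges and Dalalyan (2013). We follow this scheme. In those works the information and the smoothness constraint are diagonal in a common basis. Here they need not commute, and this changes the answer.

**Testing Through Channels.** Acharya et al. (2020) bound the sample complexity of testing through a channel by norms of an analogue of our operator $T$, using priors adapted to the channel. Szabó et al. (2023) obtain nonparametric rates under communication constraints. These results hold up to constant factors. Barnes and Özgür (2021) bound Fisher information by mutual information for sub-Gaussian scores.

## 2 A BOUND FOR ARBITRARY COVARIATES

**Problem Setting.** We observe $n$ copies of $(X,V)\sim P_1$, $n$ copies of $(Y,W)\sim P_2$, and $m$ further copies of each of $V$ and $W$, all independent. The responses $X,Y$ lie in the torus $\mathbb T=[0,1)^d$. The covariates lie in arbitrary standard Borel spaces. As in Lee et al., the null hypothesis is $P_X=P_Y$, with no restriction on the covariates.

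Fix $\alpha\in(0,1)$ and $\beta,L>0$. Limits are taken as the separation $\rho$ tends to zero. Put
$$h_0=(\rho/L)^{1/\beta},\qquad D=h_0^{-d},\qquad \ell=\exp\sqrt{\log(1/\rho)}.$$
Thus $\ell=\rho^{-o(1)}$, but $\ell$ exceeds every power of $\log(1/\rho)$. Let $A$ be the Fourier multiplier $|k|^{2\beta}$ on real $L^2(\mathbb T)$. We write $\|\cdot\|$ for the $L^2$ or operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $z_\alpha=\Phi^{-1}(\alpha)$.

The covariates are described by a *reference pair* $(P_1^0,P_2^0)$ under which $X$ and $Y$ are uniform. It is otherwise arbitrary and may depend on $\rho$. The alternative $\mathcal A_\rho$ consists of the pairs for which $\theta=p_X-p_Y$ satisfies
$$\|\theta\|\ge\rho,\qquad \langle\theta,A\theta\rangle\le L^2,\qquad\text{and}\qquad |dP_g/dP_g^0-1|\le1/\ell\quad(g=1,2).$$
The *power envelope* is $\mathcal E(n,m)=\sup_\phi\inf_{\mathcal A_\rho}\mathbb E\phi$. The supremum is over randomized tests of level $\alpha$ on the whole null. They may depend on the reference pair.

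Let $B_h$ be the multiplier $(1-|hk|^{2\beta})_+$ for $k\ne0$, with $B_h1=0$. Then $\operatorname{tr}B_h^2\sim ch^{-d}$ as $h\to0$, where $c=\int_{\mathbb R^d}(1-|\omega|^{2\beta})_+^2d\omega$. Define $N\asymp\sqrt D/\rho^2$ by
$$\frac1N=\max_{0<h\le h_0}\frac{\rho^2-L^2h^{2\beta}}{\sqrt{8ch^{-d}}}.\tag{1}$$
The supervised envelope has Ermakov's form, $\mathcal E(n,0)=\Phi(z_\alpha+n/N)+o(1)$. This is the case $m=0$ of Theorem 3.2.

**Key idea.** Under the reference pair, let $T_1f(x)=\mathbb E[\mathbb E\{f(X)\mid V\}\mid X=x]$. Define $T_2$ likewise, and put $T=(T_1+T_2)/2$. These are Markov operators with $0\preceq T_g\preceq I$, namely those of the two-step Gibbs sampler (Liu et al., 1994).

If $p_X,p_Y=1\pm\theta/2$ and the conditional laws of the covariates are unchanged, the Fisher information for $\theta$ is $(nI+mT)/2$. Hard alternatives spread over about $D$ frequencies, so the relevant quantity is an average of $T$ over frequencies:
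$$\bar\kappa=\sup_{h\le h_0}\frac{\operatorname{tr}(TB_h^2)}{\operatorname{tr}B_h^2}\in[0,1].$$
Let $X_0,X_1,\dots$ be the stationary chain with operator $T$, and put $\kappa_j=\mathbb P(X_j=X_0)$. For a fixed reference pair, Wiener's lemma (Lemma A.4) gives
$$\bar\kappa\to\kappa_1=\tfrac12\,\mathbb E\sum_x\mathbb P(X=x\mid V)^2+\tfrac12\,\mathbb E\sum_y\mathbb P(Y=y\mid W)^2 .$$
Finally, let $\mathcal I$ be the average of the mutual informations $I(X;V)$ and $I(Y;W)$ under the reference pair, in nats.

**Theorem 2.1.** *The following hold uniformly in $n$, $m$ and the reference pair.*

*(a) $\mathcal E(n,m)\le\Phi\big(z_\alpha+(n+\bar\kappa m)/N\big)+o(1)$.*

*(b) $\bar\kappa\le(1+o(1))\,\mathcal I/\log D$.*

*(c) Fix $\epsilon>0$. Suppose that $\|T_gf\|\le(1-\epsilon)\|f\|$ for $g=1,2$ and all mean-zero $f$, and that $m\le\exp(\rho^{-1/2})$. Then $m$ may be replaced by $n/\epsilon$ on the right side of (a).*

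The condition on $T_g$ in (c) says that both maximal correlations stay below one. The proofs of (a) and (c) use the level only at the reference pair, and only alternatives with $p_X,p_Y=1\pm\theta/2$. They therefore also apply when each density must be smooth, as in Lee et al.

## 3 THE EXACT POWER ENVELOPE

For a mean-zero function $f$, the oracle estimator of Lee et al. is
$$\widehat\mu_{X,f}=\frac1n\sum_{i\le n}\{f(X_i)-\mathbb E[f(X)\mid V_i]\}+\frac1{n+m}\sum_{i\le n+m}\mathbb E[f(X)\mid V_i].\tag{2}$$
Under the reference pair, $\widehat\mu_{X,f}-\widehat\mu_{Y,f}$ has variance $2\langle f,J_\star^{-1}f\rangle$, where
$$J_\star=\Big(\frac{I-T}n+\frac T{n+m}\Big)^{-1}=n\sum_{j\ge0}\Big(\frac m{n+m}\Big)^jT^j.$$
By the spectral theorem and convexity, $nI\preceq J_\star\preceq nI+mT$.

Let $\mathcal F$ be the space of trigonometric polynomials with frequencies $0<|k|\le\ell/h_0$. For a positive definite operator $J$, define
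$$u(J)=\tfrac1{\sqrt8}\min\big\{\|S^{1/2}JS^{1/2}\|_{\rm HS}:\ S\succeq0\text{ on }\mathcal F,\ \operatorname{tr}S\ge\rho^2,\ \operatorname{tr}(AS)\le L^2\big\}.\tag{3}$$
This quantity is increasing and homogeneous in $J$, and depends only on the compression of $J$ to $\mathcal F$.

### 3.1 Testing Procedure

**1. Blocks.** Let $b=\lfloor n/\ell\rfloor$. Discard fewer than $b$ observations from each sample so that $b$ divides $n$ and $m$. This changes $J_\star$ by a factor $1+o(1)$. Divide each sample evenly among $b$ blocks.

**2. Features.** Let $S$ solve (3) for $J_\star$. Define $\Psi:\mathbb T\to\mathcal F$ by $\langle\zeta,\Psi(x)\rangle=(J_\star S^{1/2}\zeta)(x)$. Let $\xi_i$ be the value of $(\widehat\mu_{X,\Psi}-\widehat\mu_{Y,\Psi})/(2b)$ on block $i$. All conditional expectations here use fixed regular conditional distributions of the reference pair.

**3. Decision.** With $C_0=\frac12S^{1/2}J_\star S^{1/2}$, put
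$$U=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle,\qquad U'=\sum_{i\ne j}\big\langle\xi_i\xi_i^\top-C_0/b,\ \xi_j\xi_j^\top-C_0/b\big\rangle_{\rm HS}.$$
Reject if $U>\sqrt2\,z_{1-\alpha}\|C_0\|_{\rm HS}$ and $U'\le1/\ell$. The second condition protects the level when the reference pair is wrong.

### 3.2 Theoretical Analysis

**Assumption 3.1.** We have $n\asymp N$, $\bar\kappa m=O(n)$ and $m\le n(\log n)^{O(1)}$.

The last two conditions hold for all covariates when $m=O(n)$.

**Theorem 3.2.** *Under Assumption 3.1,*
$$\mathcal E(n,m)=\Phi\big(z_\alpha+u(J_\star)\big)+o(1).$$
*The test above attains this power, and its size over the whole null is at most $\alpha+o(1)$. Moreover, $u(I)\sim1/N$.*

**Corollary 3.3.** *For every $\tau=\tau_\rho\in[1/\ell,1]$, there are reference pairs with $\mathcal I\sim\tau\log D$ such that*
$$\mathcal E(n,m)=\Phi\big(z_\alpha+(n+\tau m)/N\big)+o(1)$$
*whenever $n\asymp N$ and $m\le n(\log n)^{O(1)}$.*

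In particular, covariates with bounded mutual information need $m\gtrsim n\log n$ to have any effect, and the best of them have an effect at that order.

**Fixed joint laws.** Now fix the reference pair. Let $n\asymp N$ and $m/n\to\gamma\in(0,\infty)$, and put $r=\gamma/(1+\gamma)$. Theorem 3.2 gives
$$\mathcal E(n,m)=\Phi(z_\alpha+e_\rho n/N)+o(1),\qquad e_\rho=N\,u\big((I-rT)^{-1}\big).$$
So the unlabeled data multiply the labeled sample size by $e_\rho$. Let $G(x)=\sum_{j\ge0}r^j\,\mathbb P(X_j=x\mid X_0=x)$, and define
$$e_-=(1-2r\kappa_1+r^2\kappa_2)^{-1/2},\qquad e_+=\Big(\int_{\mathbb T}G^{-2}\Big)^{-1/2}.$$

**Theorem 3.4.** *(a) For every fixed reference pair,*
$$\{1-r(2-r)\kappa_1\}^{-1/2}\le e_-\le\liminf e_\rho\le\limsup e_\rho\le e_+\le1+\gamma\kappa_1 .$$
*Hence unlabeled data improve the asymptotic minimax power if and only if $\kappa_1>0$.*

*(b) If each covariate is its response plus independent noise with any law on $\mathbb T$, then $e_\rho\to e_-$.*

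*(c) For every reference pair, there is a measure-preserving bijection $\sigma$ of $\mathbb T$, modulo null sets, such that $e_\rho\to e_+$ for the pair $(\sigma(X),V)$, $(\sigma(Y),W)$.*

Relabeling by $\sigma$ changes neither $e_-$ nor $e_+$. By (c), $e_+$ is the smallest upper bound that is invariant under relabeling.

**Comparison with xssMMD.** In the power formulas of Lee et al., xssMMD and xMMD differ only in the conditional variance of their numerators. We evaluate the ratio at the bandwidth order of their Corollary D.3.

**Proposition 3.5.** *In the setting of Theorem 3.4, build the witness $\widehat f$ from $n$ additional responses per group, using the periodic Gaussian kernel with bandwidth $h\asymp h_0$. Use the true regressions in (2). Along alternatives in $\mathcal A_\rho$ with $\|\theta\|=O(\rho)$, the ratio of the variances of the xssMMD and xMMD numerators, given $\widehat f$, tends to $1-r\kappa_1$ in probability.*

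The covariates thus multiply the standardized shift of xMMD by $(1-r\kappa_1)^{-1/2}$. This is strictly below $e_-$ whenever $\kappa_1>0$.

The optimal gain does require knowledge of the covariates. The next result shows that no single procedure obtains a gain for all laws with $\kappa_1=1$.

**Proposition 3.6.** *Let $\rho\to0$ along a sequence, with $n\asymp N$ and $m=O(n)$. Let $\phi_\rho$ be any level-$\alpha$ tests for covariates in $\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$. There is a fixed reference pair, in which each response is a function of its covariate, such that*
$$\liminf\Big\{\inf_{\mathcal A_\rho}\mathbb E\phi_\rho-\Phi(z_\alpha+n/N)\Big\}\le0.$$

## 4 EXAMPLES

The table evaluates Theorem 3.4 and Proposition 3.5 at $m=10n$, with the same mechanism in both groups.

| Covariate $V$ | $\kappa_1$ | Gain of xssMMD over xMMD | Optimal gain |
|---|---|---|---|
| $X$ plus noise with a density | 0 | 1 | 1 |
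| All coordinates of $X$ but one | 0 | 1 | 1 |
| $X$ with probability $1/2$, otherwise an independent uniform point | 1/4 | 1.14 | 1.29 |
| $2X\bmod1$, for $d=1$ | 1/2 | 1.35 | 1.41 |
| The same, after relabeling by $\sigma$ | 1/2 | 1.35 | 6 |
| $X$ | 1 | 3.32 | 11 |

In the first row the noise may have any fixed scale, however small. Its Fourier coefficients at $k\neq0$ are bounded away from one in modulus, so Theorem 2.1(c) applies. Even $\exp(\rho^{-1/2})$ unlabeled covariates then add nothing.

The fourth row has the same operator $T$ as additive noise uniform on $\{0,\frac12\}$. In the fourth and fifth rows, the covariate determines the response up to one bit. The gain is below $\sqrt2$ for every $\gamma$ in the fourth, but equals $1+\gamma/2$ in the fifth.

## 5 DISCUSSION

At the detection boundary, a covariate is useful to the extent that it locates the response at resolution $h_0$. Strong correlation does not ensure this. There is no conflict with the gains that Lee et al. report for fixed alternatives, where the witness varies on a fixed scale.

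Our results are asymptotic, and they assume known smoothness, equal group sizes and a uniform reference marginal. We have not determined the exact envelope when $m/n$ grows polynomially, although Theorem 2.1 applies there. Proposition 3.6 also leaves open over which restricted classes of covariates the optimal gain can be learned.

## A Auxiliary Results

Uniform statements are proved along arbitrary sequences, passing to subsequences where convenient. In formulas indexed by $g$, $(X,V)$ denotes the pair of group $g$. We often use the following fact.

**(V)** If two laws have density ratio within $1\pm\eta$, then variances and expected conditional variances under them agree up to the same factors. Indeed, both are minima of integrals of squares.

### A.1 The Extremal Problem

Let $J$ be positive definite on $\mathcal F$. For $h\ge h_0/\ell$, the range of $B_h$ lies in $\mathcal F$. Let $J_h$ be the compression of $J$ to that range, and put
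$$a(h)=\frac{\operatorname{tr}(JB_h^2)}{\operatorname{tr}B_h^2},\qquad w(h)=\Big(\frac{\operatorname{tr}[(J_h^{-1}B_h)^2]}{\operatorname{tr}B_h^2}\Big)^{-1/2}.$$
Call $J$ *regular* if its smallest eigenvalue on $\mathcal F$ is $\gtrsim N$ and $a(h_0)\lesssim N$.

**Lemma A.1.** *Let $S$ solve (3), and put $v=\sqrt8\,u(J)$.*

*(i) We have $\operatorname{tr}S=\rho^2$. There are $\lambda>0$ and $h\in[0,h_0)$ such that $v^2=\lambda(\rho^2-L^2h^{2\beta})$ and*
$$\|S^{1/2}J\theta\|^2\ge\lambda\langle\theta,(I-h^{2\beta}A)\theta\rangle\qquad(\theta\in\mathcal F).$$

*(ii) $Nu(J)\le(1+o(1))\sup_{h_0/\ell\le h\le h_0}w(h)$, and $w\le a$.*

*(iii) If $J$ is positive and boundedly invertible on $L^2$, and $h_*$ attains (1), then*
$$Nu(J)\ge(1-o(1))\{\operatorname{tr}(J^{-2}B_{h_*}^2)/\operatorname{tr}B_{h_*}^2\}^{-1/2}.$$

*(iv) If $J$ is regular, then*
$$v\asymp1,\qquad\lambda\lesssim\rho^{-2},\qquad\|J^{1/2}SJ^{1/2}\|\lesssim D^{-1/2},\qquad\|S\|\lesssim\rho^2/D.$$
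*These bounds persist if the trace constraints in (3) use $(2\rho,L/2)$.*

*Proof.* Except in (iii), we compress $J$ to $\mathcal F$.

(i) The minimization of $\frac12\operatorname{tr}(JSJS)$ is convex, has a compact feasible set, and is strictly feasible for small $\rho$. The Karush–Kuhn–Tucker conditions give
$$JSJ=\lambda I-\lambda'A+\Theta,\qquad\lambda,\lambda'\ge0,\quad\Theta\succeq0,\quad\Theta S=0.$$
Taking the trace against $S$ and using complementary slackness gives $0<v^2=\lambda\rho^2-\lambda'L^2$. Hence $\lambda>0$, $\operatorname{tr}S=\rho^2$, and $\lambda'=\lambda h^{2\beta}$ with $h<h_0$.

(ii) Take $h'\ge\max(h,h_0/\ell)$. Put $B=B_{h'}$, $R=J_{h'}^{-1}BJ_{h'}^{-1}$ and $t=\operatorname{tr}[(J_{h'}^{-1}B)^2]$. Since $I-h^{2\beta}A\succeq B$ on the range of $B$,
$$\lambda t=\lambda\operatorname{tr}(RB)\le\operatorname{tr}(RJSJ)\le v\|J^{1/2}RJ^{1/2}\|_{\rm HS}=v\sqrt t.$$
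Therefore
$$\frac v{\rho^2-L^2h^{2\beta}}=\frac\lambda v\le\frac{w(h')}{(\operatorname{tr}B_{h'}^2)^{1/2}}.\tag{4}$$
Choose $h'=\max(h,h_0/\ell)$. If $h'=h$, then (1) gives the first claim. Otherwise (4) gives the stronger bound $Nv\lesssim\ell^{-d/2}w(h')$.

Next, let $Q=B^{-1/2}J_{h'}B^{-1/2}$, and let $H\succeq0$ act on the range of $B$. In an eigenbasis of $H$, convexity of $x^{-2}$ gives $(Q^{-2})_{ii}\ge Q_{ii}^{-2}\ge3H_{ii}^2-2H_{ii}^3Q_{ii}$. Summing,
$$\operatorname{tr}[(J_{h'}^{-1}B)^2]=\operatorname{tr}Q^{-2}\ge3\operatorname{tr}H^2-2\operatorname{tr}(H^3Q).\tag{5}$$
This holds for every $h'\ge h_0/\ell$. The choice $H=B/a(h')$ yields $w\le a$.

(iii) With $B=B_{h_*}$,
$$\rho^2-L^2h_*^{2\beta}\le\operatorname{tr}(SB)\le v\|J^{-1/2}BJ^{-1/2}\|_{\rm HS}\le v\{\operatorname{tr}(J^{-2}B^2)\}^{1/2}.$$
Now use (1). Parts (ii) and (iii) show that $u(I)\sim1/N$.

(iv) Monotonicity gives $v\gtrsim1$. Inequality (4) with $h'=h_0$ gives $v\lesssim1$ and $\lambda\lesssim\rho^{-2}$. Because $\Theta S=0$, the operator $J^{1/2}SJ^{1/2}$ is the positive part of $\lambda J^{-1/2}(I-h^{2\beta}A)J^{-1/2}$. Its norm is therefore at most $\lambda\|J^{-1}\|$, and $\|S\|\le\lambda\|J^{-1}\|^2$.

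For the modified constraints, use $h'=4^{1/\beta}h_0$. Then $a(h')\lesssim a(h_0)$, since $B_{h'}^2\preceq B_{h_0}^2$ and their traces are comparable. ∎

### A.2 A Central Limit Theorem

The next lemma is of a standard type (de Jong, 1987).

**Lemma A.2.** *Let $\xi_i$ be finitely many independent Euclidean random vectors with means $\mu_i$ and covariances $C_i$. Put $\mu=\sum\mu_i$, $\bar\mu=\sum\|\mu_i\|$ and $C=\sum C_i$. Suppose that each of their laws occurs at least $q\to\infty$ times, and that $\|\xi_i\|^2\le\eta\to0$, $\|C\|_{\rm HS}\asymp1$ and $\|C\|\to0$. Then*
$$\sum_{i\ne j}\langle\xi_i,\xi_j\rangle=\|\mu\|^2+\sqrt2\|C\|_{\rm HS}Z+o_P(1+\bar\mu^2),\qquad Z\Rightarrow N(0,1).$$

*Proof.* Centering the vectors changes the sum by
$$2\sum_i\langle\xi_i-\mu_i,\mu-\mu_i\rangle+\|\mu\|^2-\sum_i\|\mu_i\|^2.$$
The first term has variance $O(\|C\|\bar\mu^2)$, and the last sum is at most $\bar\mu^2/q$. So we may assume that the vectors are centered.

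The sum is then $2\sum_jd_j$, with martingale differences $d_j=\langle\xi_j,\sum_{i<j}\xi_i\rangle$. Since $C_i\preceq C/q$, we have $\sum\mathbb Ed_j^2=\frac12\|C\|_{\rm HS}^2+o(1)$. Also,
$$\sum_j\mathbb Ed_j^4\le\sum_{i<j}\mathbb E\langle\xi_i,\xi_j\rangle^4+3\sum_j\mathbb E\langle\xi_j,C\xi_j\rangle^2\lesssim\eta^2+\eta\|C\|.$$
Put $C_{>l}=\sum_{j>l}C_j$. The conditional variances of the $d_j$ sum to $\sum_{i,l}\langle\xi_i,C_{>\max(i,l)}\xi_l\rangle$. The variance of this quantity is at most
$$\sum_i\mathbb E\langle\xi_i,C\xi_i\rangle^2+4\sum_l\operatorname{tr}(CC_{>l}C_lC_{>l})\lesssim\eta\|C\|+\|C\|^2.$$
The martingale central limit theorem now applies. ∎

### A.3 A General Lower Bound

**Lemma A.3.** *Let $n,m\to\infty$. For $g=1,2$, let $s_g$ map $\mathcal F$ linearly to functions of $(x,v)$ with mean zero under $P_g^0$. Suppose that*
$$\mathbb E[s_1\theta\mid X=\cdot]-\mathbb E[s_2\theta\mid Y=\cdot]=\theta,\qquad\|s_g\theta\|_\infty\le\Lambda\|\theta\|_\infty,\qquad\Lambda\lesssim\rho^{-2/3}.$$
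*Suppose also that the operator defined by*
$$\langle\theta,J\theta\rangle=2\sum_g\big\{n\,\mathbb E(s_g\theta)^2+m\,\mathbb E(\mathbb E[s_g\theta\mid V])^2\big\}$$
*is regular. Then every test of level $\alpha$ at the reference pair has power at most $\Phi(z_\alpha+u(J))+o(1)$ at some member of $\mathcal A_\rho$ of the form $dP_g=(1+s_g\theta)\,dP_g^0$.*

*Proof.* **Step 1: The prior.** Let $S_1$ solve (3), and let $S_2$ solve it with $(2\rho,L/2)$. Put $S=(1-1/\ell)S_1+S_2/\ell$ and $C=\frac12S^{1/2}JS^{1/2}$. By Lemma A.1(iv), $\|S\|\lesssim\rho^2/D$ and $\|C\|\to0$. Along a subsequence,
$$\|C\|_{\rm HS}/\sqrt2=u(J)+o(1)\to u\in(0,\infty).$$

Let $\theta=S^{1/2}\zeta$, with $\zeta$ standard Gaussian in $\mathcal F$. Then $\|\theta\|^2$ has mean $(1+3/\ell)\rho^2$ and variance $O(\rho^4/D)$. Similarly, $\langle\theta,A\theta\rangle$ has mean at most $(1-3/(4\ell))L^2$ and variance $O(\ell^{2\beta}/D)$.

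For each $x$, $\operatorname{Var}\theta(x)\le\|S\|\dim\mathcal F\le\rho^{2-o(1)}$. By Bernstein's inequality for trigonometric polynomials, $\|\theta\|_\infty$ is at most twice the maximum of $|\theta|$ on a grid of $O(\dim\mathcal F)$ points. Thus $\mathbb E\|\theta\|_\infty\le\rho^{1-o(1)}$.

Consequently the event
$$\Omega=\{\|\theta\|\ge\rho,\ \langle\theta,A\theta\rangle\le L^2,\ \Lambda\|\theta\|_\infty\le\rho^{1/4}\}$$
has probability tending to one. Conditioning on $\Omega$ gives a prior on $\mathcal A_\rho$.

**Step 2: The second moment.** The likelihood ratio of the $i$th of the $2(n+m)$ observations has the form $1+\langle\zeta,\xi_i\rangle$, where $\xi_i\in\mathcal F$ is a function of that observation. Under the reference pair, the $\xi_i$ are centered and their covariances $C_i$ sum to $C$. Almost surely,
$$\|\xi_i\|\le2\,\mathbb E_\zeta|\langle\zeta,\xi_i\rangle|\le2\Lambda\,\mathbb E\|\theta\|_\infty\to0.$$
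Let $\mathsf L$ be the likelihood ratio of the mixture, and let $\zeta'$ be an independent copy of $\zeta$. When both lie in $\Omega$, the factors $1+\langle\zeta,C_i\zeta'\rangle$ are nonnegative. Hence
$$\mathbb E_0\mathsf L^2\le\mathbb P(\Omega)^{-2}\,\mathbb Ee^{\langle\zeta,C\zeta'\rangle}=\mathbb P(\Omega)^{-2}\det(I-C^2)^{-1/2}\to e^{u^2}.$$

**Step 3: The limit of $\mathsf L$.** Given $\zeta\in\Omega$, the vector $\xi_i$ has mean $C_i\zeta$. By (V), its covariance lies between $(1\pm\rho^{1/4})C_i$. Under the prior, $\|C\zeta\|^2=\|C\|_{\rm HS}^2+o_P(1)$. Since the $C_i$ take at most four values, $\sum_i\|C_i\zeta\|=O_P(1)$.

By Lemma A.2, $\bar U=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle/(\sqrt2\|C\|_{\rm HS})$ tends in law to $N(0,1)$ under the reference pair and to $N(u,1)$ under the mixture. We conclude by the second-moment argument of Janson (1995). For bounded continuous $\psi$ and standard normal $Z$,
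$$\limsup\mathbb E_0\{\mathsf L-\psi(\bar U)\}^2\le e^{u^2}-2\mathbb E\psi(Z+u)+\mathbb E\psi(Z)^2=\mathbb E\{e^{uZ-u^2/2}-\psi(Z)\}^2.$$
The right side can be made arbitrarily small. So $\mathsf L\Rightarrow e^{uZ-u^2/2}$, and $\mathsf L$ is uniformly integrable by Step 2. For $t=\exp(uz_{1-\alpha}-u^2/2)$, every test of level $\alpha$ satisfies
$$\mathbb E_0[\phi\mathsf L]\le t\alpha+\mathbb E_0(\mathsf L-t)_+\to\Phi(z_\alpha+u).\qquad∎$$

### A.4 Wiener's Lemma

**Lemma A.4.** *Fix the reference pair, $j\ge0$, and a bounded function $\psi$ acting by multiplication. As $h\to0$,*
$$\operatorname{tr}(\psi T^jB_h^2)/\operatorname{tr}B_h^2\to\mathbb E[\psi(X_0)\mathbf 1\{X_j=X_0\}].$$
*The same holds with $B_h$ replaced by the multiplier $e^{-h^2|k|^2}\mathbf 1\{k\ne0\}$.*

*Proof.* Let $b_k$ denote the multiplier. The ratio equals $\mathbb E[\psi(X_0)\chi_h(X_j-X_0)]$, where $\chi_h(z)=\sum b_k^2e^{2\pi ik\cdot z}/\sum b_k^2$. Clearly $|\chi_h|\le1=\chi_h(0)$.

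For fixed $l\in\mathbb Z^d$, we have $\sum_k|b_{k+l}^2-b_k^2|=o(h^{-d})$. Hence $(1-e^{2\pi il\cdot z})\chi_h(z)\to0$, and so $\chi_h(z)\to0$ for $z\ne0$. Apply dominated convergence. ∎

## B Proof of Main Results

### B.1 Proof of Theorem 2.1

In (a) and (c), we may assume that the argument of $\Phi$ stays bounded. We also add $\lceil\delta N\rceil$ to both $n$ and $m$, since a test can ignore extra data. At the end we let $\delta\downarrow0$.

**(a)** Take $s_1\theta=\theta(X)/2$ and $s_2\theta=-\theta(Y)/2$. Then $J=nI+mT$ and $a(h)\le n+\bar\kappa m$ for $h\le h_0$. So $J$ is regular, and Lemmas A.3 and A.1(ii) give the claim.

**(b)** Assume $\mathcal I<\infty$. Then $X$ has a conditional density $p$ given $V$. With $\varphi(x)=x\log x-x+1$,
$$\operatorname{tr}(T_gB_h^2)=\mathbb E\|B_h(p-1)\|^2,\qquad I(X;V)=\mathbb E\int\varphi(p).$$
Put $t=h^{-d}/\log(h^{-d})$. Write $p-1=p'+p''$, where $p'$ is the restriction to $\{p\le t\}$.

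The function $\varphi(x)/(x-1)^2=\int_0^1(1-y)\{1+y(x-1)\}^{-1}dy$ is decreasing, and $\varphi(x)\ge x(\log x-1)$. Therefore
$$\|p'\|^2\le\frac{t\int\varphi(p)}{\log t-1},\qquad\|p''\|_1^2\le\|p''\|_1\le\frac{\int\varphi(p)}{\log t-1}.$$
Every Fourier coefficient of $p''$ is at most $\|p''\|_1$ in modulus. Hence
$$\|B_h(p-1)\|^2\le\Big(\sqrt t+\sqrt{\operatorname{tr}B_h^2}\Big)^2\frac{\int\varphi(p)}{\log t-1}.$$
Uniformly in $h\le h_0$, we have $t=o(\operatorname{tr}B_h^2)$ and $\log t\ge(1-o(1))\log D$. Average over $V$ and $g$.

**(c)** Let $M=\lceil\rho^{-2/3}\rceil$ and $f_g=\sum_{j<M}T_g^j\theta$. With opposite signs in the two groups, take
$$s_g\theta=\pm\tfrac12\{f_g(X)-\mathbb E[f_g(X)\mid V]+(T_g^M\theta)(X)\}.$$
Then $\mathbb E[s_g\theta\mid X]=\pm\theta/2$ and $\Lambda\le M+1$. Jensen's inequality gives $J\succeq nI$.

The first two terms in braces together have second moment
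$$\langle f_g,(I-T_g)f_g\rangle\le\langle\theta,(I-T_g)^{-1}\theta\rangle\le\langle\theta,(I+T_g/\epsilon)\theta\rangle.$$
The third term has norm at most $(1-\epsilon)^M\|\theta\|$, and it alone contributes to $\mathbb E[s_g\theta\mid V]$. Since $m(1-\epsilon)^{2M}\to0$, we get $J\preceq(1+o(1))\,n(I+T/\epsilon)$. Conclude as in (a). ∎

### B.2 Proof of Theorem 3.2

The operator $J_\star$ is regular, because $nI\preceq J_\star\preceq nI+mT$.

**Step 1: No test does better.** Adding $\lceil\sqrt n\rceil$ unlabeled observations changes $J_\star$ by a factor $1+o(1)$, so assume $m\to\infty$. In this step, put $r=m/(n+m)$. With $f=(I-rT)^{-1}\theta$, take
$$s_g\theta=\pm\tfrac12\{f(X)-r\,\mathbb E[f(X)\mid V]\}.$$
The difference of the two conditional means given the response is $(I-rT)f=\theta$. Since $T$ is Markov, $\Lambda\le(n+m)/n$. Using $m(1-r)=nr$, we find
$$n\,\mathbb E(s_g\theta)^2+m\,\mathbb E(\mathbb E[s_g\theta\mid V])^2=\tfrac n4\langle f,(I-rT_g)f\rangle.$$
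Hence $J=J_\star$ on $\mathcal F$, and Lemma A.3 applies.

**Step 2: The statistic $U'$.** We now use the notation of Section 3.1, with $v=\sqrt8\,u(J_\star)$. By Lemma A.1(iv), $\|C_0\|_{\rm HS}=v/2\asymp1$ and $\|C_0\|\to0$. The series for $J_\star$ gives $\sup_x\|\Psi(x)\|\le(n+m)(\|S\|\dim\mathcal F)^{1/2}$. It follows that $\|\xi_i\|^2\le\rho^{2-o(1)}\le\rho$ for all data.

Under any pair of laws, the $\xi_i$ are i.i.d. and
$$\mu=b\,\mathbb E\xi_1=\tfrac12\int\Psi\,d(P_X-P_Y),$$
because the regression terms in (2) cancel in expectation.

Put $\Gamma=b\,\mathbb E\xi_1\xi_1^\top$ and $\Delta=\|\Gamma-C_0\|_{\rm HS}$. Let $\mathcal C$ be $b$ times the covariance operator of $\xi_1\xi_1^\top$. Then $\|\mathcal C\|_{\rm HS}^2\le b^2\,\mathbb E\langle\xi_1,\xi_2\rangle^4\le\rho^2\|\Gamma\|_{\rm HS}^2$. Hoeffding's decomposition gives $\mathbb EU'=(1-1/b)\Delta^2$ and
$$\operatorname{Var}U'\le2\|\mathcal C\|_{\rm HS}^2+4\|\mathcal C\|\Delta^2\lesssim\rho^2(1+\Delta)^2+\rho(1+\Delta)\Delta^2.$$
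By Chebyshev's inequality, $\mathbb P(U'\le1/\ell)$ tends to zero uniformly over $\Delta^2\ge3/\ell$. It tends to one if $\Delta=O(1/\ell)$.

**Step 3: Size.** Take any sequence of null laws. Then $\mu=0$, so the total covariance $C$ of the $\xi_i$ equals $\Gamma$. If $\Delta^2\ge3/\ell$, the rejection probability tends to zero. Otherwise $\|C-C_0\|_{\rm HS}\to0$, and Lemma A.2 bounds the rejection probability by $\alpha+o(1)$.

So the size $\alpha'$ is at most $\alpha+o(1)$. Multiplying the test by $\alpha/\max(\alpha,\alpha')$ gives level $\alpha$ in finite samples, at a cost of $o(1)$ in power.

**Step 4: Power.** On $\mathcal A_\rho$, we have $\mu=\frac12S^{1/2}J_\star\theta$. Each $\xi_i$ is a sum of functions of single observations, so (V) puts $C$ between $(1\pm1/\ell)C_0$. Moreover, $\Gamma=C+\mu\mu^\top/b$ and
$$\|\mu\|^2/b\le\|S\|(n+m)^2/b\le D^{-1/2+o(1)}.$$
Thus $\Delta=O(1/\ell)$, and $U'\le1/\ell$ with probability tending to one.

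Let $\theta_{\mathcal F}$ be the projection of $\theta$ onto $\mathcal F$. The smoothness constraint gives $\|\theta-\theta_{\mathcal F}\|\le\rho\ell^{-\beta}$. By Lemma A.1(i) and (iv),
$$\|S^{1/2}J_\star\theta_{\mathcal F}\|^2\ge v^2-\lambda\rho^2\ell^{-2\beta}=v^2-o(1),\qquad\|S^{1/2}J_\star(\theta-\theta_{\mathcal F})\|\lesssim\frac{n+m}N\,\ell^{-\beta}\to0.$$
Hence $\|\mu\|^2/(\sqrt2\|C_0\|_{\rm HS})\ge v/\sqrt8-o(1)$. Lemma A.2, with $\bar\mu=\|\mu\|$, gives the stated power. ∎

### B.3 Proof of Corollary 3.3

Divide $\mathbb T$ into cubes of side $\delta=1/\lceil\ell^2/h_0\rceil$. In each cube, mark a subset of relative volume $\tau$. Let $V$ be the index of the cube containing $X$ if $X$ is marked, and a blank symbol otherwise. Define $W$ likewise. Then
$$\mathcal I=\tau d\log(1/\delta)+O(\tau\log(e/\tau))\sim\tau\log D.$$
Here $T$ is a projection, so $J_\star=nI+mT$.

For $\theta\in\mathcal F$, let $\bar\theta$ be its average on each cube. Poincaré's inequality gives $\|\theta-\bar\theta\|\lesssim\|\theta\|/\ell=o(\sqrt\tau)\|\theta\|$. The function $T\bar\theta$ equals $\bar\theta$ on the marked set and vanishes elsewhere, because $\bar\theta$ has mean zero. So $\|T\bar\theta\|^2=\tau\|\bar\theta\|^2$.

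It follows that $\langle\theta,T\theta\rangle\sim\tau\|\theta\|^2$ uniformly on $\mathcal F$, and $u(J_\star)\sim(n+\tau m)/N$. If $\tau m=O(n)$, Assumption 3.1 holds by Theorem 2.1(b), and Theorem 3.2 applies. The case $\tau m/n\to\infty$ follows by monotonicity in $m$. ∎

### B.4 Proof of Theorem 3.4

Put $J=(I-rT)^{-1}=\sum_jr^jT^j$. Then $NJ$ is regular and has the same minimizer in (3) as $J$.

**Step 1: The bound $e_-$, and part (b).** By Lemma A.4, $\operatorname{tr}(J^{-2}B_h^2)/\operatorname{tr}B_h^2\to e_-^{-2}$. Lemma A.1(iii) gives $\liminf e_\rho\ge e_-$. For additive noise, $J$ is a Fourier multiplier. Then $w(h)\to e_-$, and Lemma A.1(ii) proves (b).

Since $T^j\preceq T$ for $j\ge1$, Lemma A.4 also gives $\kappa_j\le\kappa_1$. This yields the first inequality in (a). With Jensen's inequality, it yields the last: $e_+\le\int G\le1+\gamma\kappa_1$.

**Step 2: The bound $e_+$.** Let $\psi$ be a positive trigonometric polynomial. Write $B=B_h$, with coefficients $b_k$, and let $\Pi$ be the projection onto its range. Apply (5) with $H=B^{1/2}\psi B^{1/2}$:
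$$w(h)^{-2}\operatorname{tr}B^2\ge3\operatorname{tr}(B\psi B\psi)-2\operatorname{tr}(\Pi\psi B\psi B\psi\Pi J).$$
For each fixed $l$, $\sum_k(b_{k+l}-b_k)^2=o(h^{-d})$. Hence $\|B\psi-\psi B\|_{\rm HS}=o(\|B\|_{\rm HS})$. Commuting the factors and using $\Pi B=B$, the right side becomes
$$3\operatorname{tr}(\psi^2B^2)-2\operatorname{tr}(\psi^3JB^2)+o(\operatorname{tr}B^2).$$
By Lemma A.4, $\liminf_{h\to0}w(h)^{-2}\ge\int(3\psi^2-2\psi^3G)$. Now $1\le G\le1+\gamma$. Letting $\psi$ run through the Fejér means of $1/G$, the integral tends to $\int G^{-2}$. Lemma A.1(ii) completes (a).

**Step 3: Construction of $\sigma$.** Identify $\mathbb T$ with $\{0,1\}^{\mathbb N}$ by interlacing binary digits. Attach an independent fair bit $\varepsilon(\cdot)$ to each finite word, and set
$$\sigma_0(x)_i=x_i\oplus\varepsilon(x_1,\dots,x_{i-1}).$$
This is the nested scrambling of Owen (1995). Let $\sigma(x)$ list the digits of $\sigma_0(x)$ in the order $1,3,2,5,7,4,\dots$, taking two odd positions and then one even position. Every such $\sigma$ is a measure-preserving bijection.

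Let $j=3q$ be a multiple of $3d$. The first $j$ digits of $\sigma(x)$ specify a cube of side $2^{-j/d}$. They are the digits of $\sigma_0(x)$ in
$$E_j=\{\text{odd }i<4q\}\cup\{\text{even }i\le2q\}.$$
Write $x\sim y$ if $\sigma(x)$ and $\sigma(y)$ lie in the same cube. If $x$ and $y$ first differ at position $i_0$, then
$$p(x,y):=\mathbb P(x\sim y)=\mathbf 1\{i_0\notin E_j\}\,2^{-|E_j\cap(i_0,\infty)|}.$$
The $i$th positive integer outside $E_j$ has $t_i=(q-i)_+$ elements of $E_j$ above it, so it equals $i+j-t_i$. Consequently,
$$2^j\iint p(x,y)^2\,dx\,dy=\sum_{i\ge1}2^{-i-t_i}=(q+1)2^{-q}.\tag{6}$$

Let $\nu$ be the off-diagonal part of $\sum_{i\ge0}r^i\operatorname{Law}(X_0,X_i)$. Its marginals have densities at most $1+\gamma$. For $\nu'\le\nu$, put
$$\mathcal Q_j(\nu')=2^j\iint\mathbf 1\{x\sim y,\ x'\sim y'\}\,d\nu'(x,x')\,d\nu'(y,y').$$
This is $2^j$ times the sum of the squared masses that the relabeled $\nu'$ gives to pairs of cubes. Thus $\mathcal Q_j^{1/2}$ is subadditive, and $\mathcal Q_j(\nu')$ is at most $1+\gamma$ times the total mass of $\nu'$.

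Let $\nu_s$ be the restriction of $\nu$ to pairs that differ within their first $s$ digits. Take $j$ so large that $E_j\supset\{1,\dots,s\}$. If $p(x,y)p(x',y')>0$, then $x,y$ share their first $s$ digits, and so do $x',y'$. Under $\nu_s$ these two prefixes differ. The events $x\sim y$ and $x'\sim y'$ then depend on disjoint sets of bits, so they are independent. By Cauchy–Schwarz and (6),
$$\mathbb E\,\mathcal Q_j(\nu_s)\le(1+\gamma)^2(q+1)2^{-q}.$$
This is summable, so almost surely $\mathcal Q_j(\nu_s)\to0$ for every $s$. The mass of $\nu-\nu_s$ tends to zero as $s\to\infty$. Hence $\mathcal Q_j(\nu)\to0$ almost surely. Fix such a $\sigma$.

**Step 4: Part (c).** Now let $J$ and $G$ refer to the relabeled pair. Then $J=G+O$, where $G$ acts by multiplication and $O$ is the operator given by the relabeled $\nu$. In particular, $\|O\|\le1+\gamma$. If $\Pi_j$ averages over the cubes, then $\|\Pi_jO\Pi_j\|_{\rm HS}^2=2^j\mathcal Q_j(\nu)$.

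Choose $j=j(\rho)$ with $2^j/D\to\infty$ so slowly that $2^j\mathcal Q_j(\nu)=o(D)$. The side $\delta=2^{-j/d}$ is then $o(h_0)$. Splitting the frequencies at $1/\delta$ and applying Poincaré's inequality gives
$$\|(I-\Pi_j)\theta\|^2\lesssim\sum_k\min(1,\delta^2|k|^2)|\widehat\theta_k|^2\le(\delta/h_0)^{2\min(\beta,1)}\langle\theta,(I+h_0^{2\beta}A)\theta\rangle.$$
So the minimizer $S$ for $J$ satisfies $\|(I-\Pi_j)S^{1/2}\|_{\rm HS}=o(\rho)$. Since $\|S\|\lesssim\rho^2/D$,
$$\|S^{1/2}OS^{1/2}\|_{\rm HS}\le\|S\|\,\|\Pi_jO\Pi_j\|_{\rm HS}+2\|O\|\,\|S\|^{1/2}\|(I-\Pi_j)S^{1/2}\|_{\rm HS}=o(1/N).$$
Thus $Nu(J)\ge Nu(G)-o(1)$. Finally, $\operatorname{tr}(G^{-2}B_h^2)=\operatorname{tr}B_h^2\int G^{-2}$, so Lemma A.1(iii) gives $Nu(G)\ge e_+-o(1)$. Together with (a), this proves (c). ∎

### B.5 Proof of Proposition 3.5

By (V), the variance ratio is $1-r\langle\widehat f,T\widehat f\rangle/\|\widehat f\|^2+o(1)$. Let $K$ be the Gaussian multiplier of Lemma A.4, so that $\operatorname{tr}K^2\asymp D$.

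The function $F=n(\widehat f-K\theta)$ is a sum of $2n$ independent centered vectors. Each has squared norm $O(D)$ and, by (V), covariance between $(1\pm1/\ell)K^2$. For $j=0,1$, the form $\langle F,T^jF\rangle$ therefore has mean $(2+o(1))\,n\operatorname{tr}(T^jK^2)$ and variance $O(nD^2+n^2D)=o(n^2D^2)$.

The signal is negligible, since $n^2\|K\theta\|^2\lesssim n\sqrt D=o(nD)$. Lemma A.4 now gives $\langle\widehat f,T\widehat f\rangle/\|\widehat f\|^2\to\kappa_1$ in probability. ∎

### B.6 Proof of Proposition 3.6

We choose the law at random, as in Devroye (1982). Use the digits and the random bits $\varepsilon$ of Section B.4. Give each observation an independent uniform key $\omega\in\{0,1\}^{\mathbb N}$, and set
$$V=\big(\omega,\ (X_i\oplus\varepsilon(\omega_1,\dots,\omega_{2^i}))_{i\ge1}\big).$$
Define $W$ likewise. For fixed $\varepsilon$, the covariate determines the response.

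Let $j$ be the least integer with $2^j\ge3\log_2(n+m)$. With probability tending to one, all keys differ within their first $2^j$ digits. On that event, after averaging over $\varepsilon$, the masked digits with $i\ge j$ are independent fair bits. So the averaged data can be simulated, up to $o(1)$ in total variation, from covariates that reveal only the first $j-1$ digits of the response.

Apply $\phi_\rho$ to the simulated data. Given $\varepsilon$, the simulation acts independently on each observation and leaves the responses unchanged. The resulting test therefore has level $\alpha$. Its covariates have $\mathcal I\le j=o(\log D)$.

The proof of Theorem 2.1(a), together with part (b), gives admissible densities $1\pm\theta_\rho/2$ at which this test has power at most $\Phi(z_\alpha+n/N)+o(1)$. The same bound holds for the power of $\phi_\rho$ at these densities, averaged over $\varepsilon$. Fatou's lemma yields a fixed $\varepsilon$ with the stated property. ∎
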